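# Optimal Ratios in Single-Exponential Time for Lower-Bounded Clustering with Few Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower-bounded clustering asks for a partition of a set of objects into clusters of cardinality at least $k$ with smallest maximum radius or diameter. For distances which violate the triangle inequality, Casel (IPEC 2018) gave approximations parameterised by the number $p$ of objects that belong to a violating pair (a *conflict*). Her algorithms reach ratio 3 for radius in time $\mathcal O^*(2^p)$ and ratio 2 for diameter in time $\mathcal O^*(2^{\mathcal O(p\log p)})$. We show that both objectives have a deterministic 2-approximation with running time $\mathcal O^*(2^{\mathcal O(p)})$. This ratio is optimal even for $p=0$, unless $\mathsf P=\mathsf{NP}$. For diameter the running time is $\mathcal O^*(5.83^p)$. For radius the deterministic base is very large, and we also give a randomised version with running time $\mathcal O^*(12^p)$.

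For the smaller parameter $p_c$, the vertex cover number of the conflict graph, the two objectives behave differently. Radius has a randomised 3-approximation with running time $\mathcal O^*(8^{p_c})$. Diameter has no deterministic constant factor approximation with running time $\mathcal O^*(2^{\mathcal O(p_c)})$, unless $\mathsf{FPT}=\mathsf W[1]$.

**Keywords and phrases** lower-bounded clustering, non-metric distances, parameterised approximation, single-exponential algorithms

## 1 Introduction

Approximation algorithms for clustering often replace the unknown centre of a cluster by one of its members. The triangle inequality guarantees that this costs a factor of at most 2. If the inequality fails for some pairs, a poorly chosen member may be arbitrarily far from the rest of its cluster. How much of the guarantee can be kept if there are only a few such pairs, and at what cost in running time?

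We study this question for lower-bounded clustering, where each cluster must contain at least $k$ objects and the number of clusters is unrestricted. For metric distances, Aggarwal et al. [2] gave a 2-approximation for the maximum radius, which chooses centres greedily and fills the clusters with a network flow. Abu-Khzam et al. [1] treat radius and diameter in a common framework. Unless $\mathsf P=\mathsf{NP}$, the best polynomial-time ratio for both objectives is 2 on metric instances, and no constant ratio is possible on general instances.

Casel [8] approached the general case through *conflicts*, the pairs whose distance exceeds the length of some detour over a third object. Her parameters include the number $p$ of objects in conflicts and the vertex cover number $p_c$ of the graph formed by the conflicts. Similar measures of distance from a metric have since been used for the travelling salesman problem, see [3, 13].

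For radius, Casel obtained ratio 3 in time $\mathcal O^*(2^p)$, while her algorithms with ratio 2 need time $\mathcal O^*(n^p)$ or $\mathcal O^*(n^{p_c})$. She proved that a parameterised approximation cannot beat ratio 3 for parameter $p_c$, unless $\mathsf{FPT}=\mathsf W[2]$. For parameter $p$ she showed that her method stops at ratio 3, which left the range between 2 and 3 open. For diameter she obtained ratio 2 for both parameters by enumerating set partitions, and asked whether single-exponential time suffices. We are not aware of later improvements of these bounds.

Our main result is that for parameter $p$ both objectives have a deterministic 2-approximation in single-exponential time. For radius, we look for a member of a cluster which is in no conflict, instead of looking for its centre. We first do this by sampling and then remove the randomness, at the price of a much larger base. Sampling cluster members is familiar from capacitated clustering, see for example [4]. There the number of clusters is the parameter, whereas here it is unbounded and the failure probability has to be charged to the conflicts. For diameter, we show that it is enough to guess one conflict vertex and the number of conflict vertices in each cluster that has any.

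We then turn to $p_c$. For radius we reach ratio 3 in randomised single-exponential time. For diameter we prove that no deterministic single-exponential algorithm achieves a constant ratio, unless $\mathsf{FPT}=\mathsf W[1]$. Casel's question therefore has a positive answer for $p$ and, under this assumption, a negative answer for $p_c$.

## 2 Preliminaries

The $\mathcal O^*$-notation hides factors polynomial in the input size, and $B_m$ is the $m$th Bell number. A running time is *single-exponential* in $\kappa$ if it is $\mathcal O^*(\gamma^\kappa)$ for a constant $\gamma$. A *randomised $r$-approximation* always returns a feasible solution and achieves ratio $r$ with probability at least $1/2$. Each theorem below is stated at the end of the argument which proves it.

We use the following standard tools.

* For ring-valued functions $f,g$ on the subsets of an $m$-element set, the *zeta transform* $W\mapsto\sum_{F\subseteq W}f(F)$ and the *subset convolution* $W\mapsto\sum_{F\subseteq W}f(F)g(W\setminus F)$ can be tabulated with $\mathcal O(2^mm^2)$ ring operations [6].
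* A non-zero polynomial of degree $m$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $m/|\mathbb F|$ [12].
* For a prime $\Lambda$ and independent uniform $a,b\in\mathbb Z_\Lambda$, the values $at+b$ with $t\in\mathbb Z_\Lambda$ are uniform and pairwise independent [7].
* Given finite sets $M_1,\dots,M_t$ and integers $k_1,\dots,k_t$, bipartite matching finds in polynomial time pairwise disjoint sets $D_i\subseteq M_i$ with $|D_i|\ge k_i$, if they exist.

### 2.1 Problem Definition

An instance consists of a set $V$ of $n$ vertices, a symmetric function $d\colon V\times V\to\mathbb Q_{\ge0}$ with $d(v,v)=0$, and an integer $1\le k\le n$. In [1, 8] the function $d$ is induced by an edge-weighted graph. Our algorithms only use $d$, and every such $d$ is induced by a complete graph.

A *$k$-cluster* is a partition of $V$ into sets, called clusters, of cardinality at least $k$. For a cluster $K$ let
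$$\operatorname{rad}(K)=\min_{x\in K}\max_{v\in K}d(x,v),\qquad \operatorname{diam}(K)=\max_{u,v\in K}d(u,v).$$
A vertex attaining the minimum is a *centre* of $K$. The problems $(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER and $(\|\cdot\|_\infty,\mathrm{diam})$-$k$-CLUSTER minimise the largest radius and the largest diameter, respectively, over all $k$-clusters.

We write $N_r(v)=\{w\in V: d(v,w)\le r\}$ and $N_r(X)=\bigcup_{v\in X}N_r(v)$.

The optimum is one of the at most $n^2$ values of $d$. Our algorithms try all of them and return the best $k$-cluster found, or $\{V\}$ if none is found. In the analysis we may hence assume that the optimum value is known.

### 2.2 Conflicts

Following [8], a pair $\{u,v\}$ is a *conflict* if $d(u,v)>d(u,x)+d(x,v)$ for some $x\in V$. Let $C$ be the set of conflicts, let $P$ be the set of their endpoints (the *conflict vertices*), and let $p=|P|$. The *conflict graph* is $G_c=(P,C)$, and $p_c\le p$ is its vertex cover number. Since $p\le2|C|$, a running time which is single-exponential in $p$ is also single-exponential in the number of conflicts.

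If $\{u,v\}$ is not a conflict, then
$$d(u,v)\le d(u,x)+d(x,v)\quad\text{for all }x\in V. \tag{1}$$
In particular, (1) holds if one of $u,v$ lies outside $P$, or if both lie outside a vertex cover of $G_c$. There is no restriction on $x$.

## 3 Parameterisation by Conflict Vertices

Throughout this section $U=V\setminus P$. We assume $p\ge1$, as otherwise the metric 2-approximations from [1] apply.

### 3.1 Radius

Let $R$ be the optimum radius and write $N=N_{2R}$. For the analysis, fix an optimal $k$-cluster and refine it as follows: as long as some set contains at least $2k$ vertices of $U$, split off $k$ of them as a new set. We call the resulting sets *pieces*. Every piece $K$ has the following properties.

(i) $|K|\ge k$ and $|K\cap U|\le 2k$.

(ii) $K\subseteq N(u)$ for every $u\in K\cap U$.

(iii) If $K\subseteq P$, then $K\subseteq N(z)$ for some $z\in K$.

Property (i) holds by construction. Property (ii) follows from (1), with $x$ the centre of the optimal cluster containing $K$. For (iii), both parts of a split contain vertices of $U$, so a piece inside $P$ is an entire optimal cluster and we can take its centre.

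Let $Z^*$ contain one vertex $z$ as in (iii) for each piece inside $P$. Call a piece *mixed* if it meets both $U$ and $P$. A mixed piece satisfies
$$k\le|K\cap U|+|K\cap P|\le 2\,|K\cap U|\cdot|K\cap P|. \tag{2}$$

A set $X\subseteq V$ is *faithful* if its vertices lie in distinct pieces and the piece of each $x\in X$ is contained in $N(x)$. For example, $Z^*$ is faithful. A piece is *used* if it meets $X$. For faithful $X$, every vertex outside $N(X)$ lies in an unused piece. By (ii), adding a vertex of $U$ from an unused piece keeps $X$ faithful.

The algorithm has three steps, of which the last two are the metric procedure of [1, 2].

**step (1)** Find a set $X\subseteq V$ with $P\subseteq N(X)$.

**step (2)** While there is a vertex $u\in U\setminus N(X)$, add $u$ to $X$.

**step (3)** Try to find pairwise disjoint sets $D_x\subseteq N(x)\setminus X$ with $|D_x|\ge k-1$ for $x\in X$. Form the clusters $\{x\}\cup D_x$, and add each remaining vertex $v$ to the cluster of some $x$ with $v\in N(x)$.

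If step (3) succeeds, it gives a $k$-cluster of maximum radius at most $2R$. If step (1) delivers a faithful set, then $X$ is still faithful after step (2). Step (3) then succeeds, because $D_x$ can be taken to be the piece of $x$ without $x$. It remains to find a faithful set in step (1).

For a given $Z\subseteq P$, consider the following random process. Start with $X=Z$. While $Q=P\setminus N(X)$ is not empty, add to $X$ a uniformly random vertex of
$$W=N(Q)\cap U,$$
and abort if $W$ is empty. By symmetry of $d$, every added vertex removes at least one vertex from $Q$. We show that for $Z=Z^*$ and $r=p-|Z^*|$, the process ends with a faithful set with probability at least $(4\mathrm e)^{-r}$. This is clear for $r=0$, so let $r\ge1$.

Consider a state of the process in which $X$ is faithful, and let $\mathcal I$ be the set of pieces which meet $Q$. These pieces are unused. They are therefore mixed, since $Z^*$ uses all pieces inside $P$. Initially $|Q|\le r$, so
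$$|X\cap U|+|\mathcal I|\le|X\cap U|+|Q|\le r. \tag{3}$$
Put $w_K=|K\cap U|/(2k)\le1$ and
$$\varphi(\mathcal I)=|\mathcal I|!\prod_{K\in\mathcal I}\frac{w_K}{r}.$$
For $K\in\mathcal I$ we have $\varphi(\mathcal I\setminus\{K\})=\varphi(\mathcal I)\cdot r/(|\mathcal I|w_K)$. By (3), removing pieces thus never decreases $\varphi$.

We claim that from this state the process succeeds with probability at least $\varphi(\mathcal I)$, and use induction on $|Q|$. For $Q=\emptyset$ the probability is $1=\varphi(\emptyset)$.

Let $Q\neq\emptyset$. By (ii), $W$ contains $K\cap U$ for each $K\in\mathcal I$. Let $g$ be the number of vertices of $W$ whose piece is neither used nor in $\mathcal I$. Exactly $|X\cap U|$ used pieces meet $U$, so (i) and (3) give
$$|W|\le 2kr+g.$$
Choosing a vertex of a piece $K\in\mathcal I$ keeps $X$ faithful and replaces $\mathcal I$ by a subset of $\mathcal I\setminus\{K\}$. Choosing one of the $g$ other vertices keeps $X$ faithful and replaces $\mathcal I$ by a subset of $\mathcal I$. By induction, the success probability is at least
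$$\frac{1}{|W|}\Big(\sum_{K\in\mathcal I}2kw_K\,\varphi(\mathcal I\setminus\{K\})+g\,\varphi(\mathcal I)\Big)=\frac{2kr+g}{|W|}\,\varphi(\mathcal I)\ge\varphi(\mathcal I),$$
which proves the claim.

By (2), $1/w_K\le4|K\cap P|\le4^{|K\cap P|}$, and the mixed pieces together contain at most $r$ conflict vertices. With $t=|\mathcal I|$ in the initial state we obtain
$$\frac1{\varphi(\mathcal I)}\le\frac{r^t}{t!}\,4^r\le(4\mathrm e)^r.$$

For every $Z\subseteq P$ we run the process $\lceil(4\mathrm e)^{p-|Z|}\rceil$ times and pass each result to steps (2) and (3). With probability at least $1-1/\mathrm e$, a run for $Z^*$ succeeds. The number of runs is at most $(1+4\mathrm e)^p+2^p$, and $1+4\mathrm e<12$. This proves:

▶ **Theorem 1.** *$(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has a randomised 2-approximation with running time $\mathcal O^*(12^p)$.*

### 3.2 Derandomisation

We now construct deterministically a list of $\mathcal O^*(2^{\mathcal O(p)})$ sets which includes a faithful set $X$ with $P\subseteq N(X)$. The process above is adaptive, so we replace it by a sequence of growing samples, all drawn in advance with one short seed. The number of vertices needed from these samples will decrease geometrically, which makes it affordable to guess them.

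**Samples.** Let $J$ be the least integer with $2^J>26p$. For each *level* $j\in\{0,\dots,J\}$ let $L_j=4^j$, so that $L_J=\mathcal O(p^2)$.

We distribute vertices of $U$ in $kL_J$ rounds. In each round, every $q\in P$ in turn claims one unclaimed vertex of $N(q)\cap U$, if there is one. Let $W_{q,j}$ be the set claimed by $q$ in the first $kL_j$ rounds, and let $U_j=\bigcup_{q\in P}W_{q,j}$. This union is disjoint, and $|U_j|\le pkL_j$. Call $q$ *rich* at level $j$ if $|W_{q,j}|=kL_j$, and *poor* otherwise. If $q$ is poor at level $j$, then $N(q)\cap U\subseteq U_j$, and $q$ is poor at all later levels.

Give each $u\in U$ the *tickets* $(u,1),\dots,(u,L_J)$. Choose a prime $\Lambda$ with $nL_J\le\Lambda\le2nL_J$ and identify the tickets with distinct elements of $\mathbb Z_\Lambda$. For a *seed* $(a,b)\in\mathbb Z_\Lambda^2$, ticket $t$ *wins* if $(at+b)\bmod\Lambda<\lceil\Lambda/k\rceil$. For a random seed the tickets win pairwise independently, each with the same probability $\rho\in[1/k,2/k]$.

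For $A\subseteq U$, let $H_j(A)$ be the number of winning tickets $(u,i)$ with $u\in A$ and $i\le L_j$. Its mean is $\rho L_j|A|$, and its variance is at most its mean. Write $\delta_j(A)=H_j(A)-\rho L_j|A|$. The sample of level $j$ is
$$T_j=\{u\in U_j: H_j(\{u\})>0\}.$$
All samples can be computed from the seed in polynomial time.

**A good seed.** For the analysis, let
$$\Delta_j=\sum_{K\text{ piece}}\delta_j(K\cap U_j)^2,\qquad\Delta'_j=\sum_{q\in P}\delta_j(W_{q,j})^2,$$
and let $\nu_j$ be the number of mixed pieces $K$ with $H_j(K\cap U)=0$.

Each of $|T_j|$, $\Delta_j$ and $\Delta'_j$ has expectation at most $\rho L_j|U_j|\le2pL_j^2$. By Chebyshev's inequality and (2), a mixed piece $K$ is counted by $\nu_j$ with probability at most
$$\frac1{\rho L_j|K\cap U|}\le\frac{2|K\cap P|}{L_j}.$$
So $\nu_j$ has expectation at most $2p/L_j$.

By Markov's inequality, each of these four quantities exceeds $2^{j+3}$ times the stated bound with probability at most $2^{-j-3}$. Since $\sum_{j=0}^J4\cdot2^{-j-3}<1$, there is a seed such that, for all levels $j$,
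$$|T_j|,\ \Delta_j,\ \Delta'_j\ \le\ 16\cdot2^jpL_j^2=16\cdot32^jp\qquad\text{and}\qquad\nu_j\le16p/2^j. \tag{4}$$

**A faithful set in the samples.** Fix such a seed. We show that there are sets $X_j\subseteq T_j$ with $|X_j|\le52p/2^j$ such that $X=Z^*\cup X_0\cup\dots\cup X_J$ is faithful and $P\subseteq N(X)$.

Start with $X=Z^*$, and let $Q$ always denote $P\setminus N(X)$. For $j=0,\dots,J$, apply the following rules as long as possible, and let $X_j$ be the set of vertices added at level $j$.

* **Rule A.** If $q\in Q$ is poor at level $j$ and its piece contains a vertex $u\in T_j$, add $u$ to $X$.
* **Rule B.** If $q\in Q$ is rich at level $j$ and some $u\in W_{q,j}\cap T_j$ lies in an unused piece, add $u$ to $X$.

Both rules add a vertex of $U$ from an unused piece and remove $q$ from $Q$. Hence $X$ stays faithful and $|X\cap U|\le p$.

For the current set $Q$, let $\mu_j$ be the sum of two terms: the number of vertices of $Q$ which are rich at level $j$, and the number of pieces containing a vertex of $Q$ which is poor at level $j$. Initially $\mu_0\le p$. Every rule application at level $j$ decreases $\mu_j$, where for Rule A we use (ii). Moreover $\mu_{j+1}\le\mu_j$ for the same $Q$. Indeed, poor vertices stay poor, and a vertex which turns poor lowers the first term by one and raises the second by at most one.

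We bound both terms at the end of level $j$. Let $K$ be a piece containing a poor vertex $q\in Q$. It is unused and hence mixed. By (ii), $K\cap U\subseteq N(q)\cap U\subseteq U_j$. Rule A does not apply, so $H_j(K\cap U)=0$. The second term is therefore at most $\nu_j\le16p/2^j$.

Let $m\le p$ be the first term. Rule B does not apply, so every ticket counted by $H_j(W_{q,j})$ for a rich $q\in Q$ belongs to a vertex of a used piece. At most $p$ used pieces meet $U$. By the Cauchy–Schwarz inequality and (i),
$$m\rho kL_j^2-\sqrt{p\Delta'_j}\ \le\sum_{q\in Q\text{ rich}}H_j(W_{q,j})\ \le\sum_{K\text{ used}}H_j(K\cap U_j)\ \le\ 2p\rho kL_j+\sqrt{p\Delta_j}.$$
By (4), each square root is at most $4\cdot2^{j/2}pL_j$. Dividing by $\rho kL_j^2$ and using $\rho k\ge1$ gives
$$m\le\frac{(2+8\cdot2^{j/2})\,p}{L_j}\le\frac{10p}{2^j}.$$

Thus $\mu_j\le26p/2^j$ at the end of level $j$. It follows that $|X_{j+1}|\le52p/2^{j+1}$, and we also have $|X_0|\le p$. At the end of level $J$ we have $\mu_J<1$, so $Q=\emptyset$, as required.

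**Enumeration.** The algorithm tries all of the polynomially many seeds, and discards those with $|T_j|>16\cdot32^jp$ for some $j$. For each remaining seed it lists all sets $Z\cup X_0\cup\dots\cup X_J$ with $Z\subseteq P$, $X_j\subseteq T_j$ and $|X_j|\le m_j:=52p/2^j$.

For $0<x\le1$, the number of choices for $X_j$ is at most $x^{-m_j}(1+x)^{|T_j|}$. With $x=64^{-j}$, this is at most
$$2^{312jp/2^j}\cdot\mathrm e^{16p/2^j}.$$
The product over all levels is $2^{\mathcal O(p)}$. Running steps (2) and (3) on every listed set $X$ with $P\subseteq N(X)$ gives our main result for radius:

▶ **Theorem 2.** *$(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has a deterministic 2-approximation with running time $\mathcal O^*(2^{\mathcal O(p)})$.*

### 3.3 Diameter

Let $D$ be the optimum diameter. The algorithm in [8] guesses the partition of $P$ induced by an optimal solution. To distribute the vertices of $U$, however, we only need one member and the cardinality of each class. Any partition of $P$ into sets of diameter at most $D$ which agrees with these data is equally useful.

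We therefore try all sets $Z\subseteq P$ and all positive integers $(s_z)_{z\in Z}$ with sum $p$. For each choice we perform the following steps, and abandon the choice if one of them fails.

**step (1)** Find a partition $(Q_z)_{z\in Z}$ of $P$ with $z\in Q_z$, $|Q_z|=s_z$ and $\operatorname{diam}(Q_z)\le D$.

**step (2)** Start with $X=\emptyset$. While there is a vertex $u\in U\setminus N_D(Z\cup X)$, add $u$ to $X$ and put $Q_u=\emptyset$ and $s_u=0$.

**step (3)** Find pairwise disjoint sets $D_a\subseteq N_D(a)\cap U$ with $|D_a|\ge k-s_a$ for $a\in Z\cup X$. Form the clusters $Q_a\cup D_a$, and add each remaining $u\in U$ to the cluster of some $a$ with $u\in N_D(a)$.

The cluster built for $a$ has at least $k$ vertices and lies in $N_D(a)$. Two conflict vertices in it both belong to $Q_a$ and have distance at most $D$. Any other pair has an endpoint in $U$, and has distance at most $2D$ by (1) with $x=a$.

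To see that some choice succeeds, fix an optimal solution. Let $Z$ contain one conflict vertex from each cluster that meets $P$, and let $s_z$ be the number of conflict vertices in the cluster of $z$. Then step (1) has a solution. Steps (2) and (3) succeed or fail independently of which solution it finds. A vertex added in step (2) has distance more than $D$ from all earlier vertices of $Z\cup X$, so the vertices of $Z\cup X$ lie in distinct optimal clusters. The intersections of these clusters with $U$ are valid sets $D_a$.

It remains to implement step (1). For $F\subseteq P\setminus Z$, let $f_z(F)=1$ if $|F|=s_z-1$ and $\operatorname{diam}(F\cup\{z\})\le D$, and let $f_z(F)=0$ otherwise. The subset convolution of all $f_z$, evaluated at $P\setminus Z$, counts the required partitions. If the count is positive, one of them can be traced back through the tables of the partial products. For $|Z|=t$ this takes time $\mathcal O^*(2^{p-t})$. Summing over all choices gives
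$$\sum_{t=1}^p\binom pt\binom{p-1}{t-1}2^{p-t}\le\Big(\sum_{t=0}^p\binom pt\sqrt2^{\,p-t}\Big)^2=(3+2\sqrt2)^p,$$
and we conclude:

▶ **Theorem 3.** *$(\|\cdot\|_\infty,\mathrm{diam})$-$k$-CLUSTER has a deterministic 2-approximation with running time $\mathcal O^*(5.83^p)$.*

For both objectives and every $\varepsilon>0$, a polynomial-time $(2-\varepsilon)$-approximation on metric instances implies $\mathsf P=\mathsf{NP}$ [1, Corollaries 1 and 3]. Metric instances have $p=0$. Unless $\mathsf P=\mathsf{NP}$, the ratio in Theorems 2 and 3 is hence optimal for every running time of the form $\mathcal O^*(g(p))$.

## 4 Vertex Cover of the Conflict Graph

For parameter $p_c$, no deterministic algorithm with running time $\mathcal O^*(g(p_c))$, $g$ computable, approximates the radius within $3-\varepsilon$, unless $\mathsf{FPT}=\mathsf W[2]$ [8, Theorem 9]. We keep ratio 3, using the distance estimate behind [8, Theorem 6], and remove the enumeration of partitions.

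Unlike in Section 3.3, the partition cannot be computed separately from the matching. A centre has to belong to its own cluster, so the choice of centres affects which vertices are available to the other clusters. We solve both tasks at once by combining inclusion–exclusion with determinants, as in Björklund's algorithm for exact covers [5].

Compute a minimum vertex cover $S$ of $G_c$ by branching in time $\mathcal O^*(2^{p_c})$. We may assume $s:=|S|\ge1$. In this section $U=V\setminus S$, and $R$ is the optimum radius. We try all disjoint sets $Z,Y\subseteq S$ and all positive integers $(s_a)_{a\in A}$ with sum $s$, where $A=Z\cup Y$. Put $S'=S\setminus A$ and
$$M_z=N_R(z)\cap U\quad(z\in Z),\qquad M_y=N_R\big(N_R(y)\cap U\big)\cap U\quad(y\in Y).$$

**step (1)** Start with $X=\emptyset$. While some $u\in U$ lies in none of the sets $M_a$ with $a\in A\cup X$, add $u$ to $X$ and put $M_u=N_{2R}(u)\cap U$.

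**step (2)** Build a bipartite graph between a set of *slots* and the set $U\cup Z$. Each edge $e$ carries a family $\mathcal F_e$ of subsets of $S'$.

* Each $a\in A\cup X$ has one *centre slot*. It is adjacent only to $a$ if $a\in Z\cup X$, and to all of $N_R(a)\cap U$ if $a\in Y$.
* Each $a$ also has *ordinary slots*, adjacent to all of $M_a$. Their number is $\max\{0,k-s_a\}$ for $a\in Z$, $\max\{0,k-s_a-1\}$ for $a\in Y$, and $k-1$ for $a\in X$.
* If $e$ joins the centre slot of $a\in A$ to a vertex $c$, then $\mathcal F_e$ consists of the subsets of $N_R(c)\cap S'$ of cardinality $s_a-1$. For all other edges, $\mathcal F_e=\{\emptyset\}$.

Search for a matching that covers all slots, together with sets $F_e\in\mathcal F_e$ for its edges which are pairwise disjoint and have union $S'$. We call this a *labelled matching*.

**step (3)** If one is found, let the cluster of $a\in A\cup X$ consist of $a$, the vertices matched to its slots, and the set $F_e$ at its centre slot. Add each remaining $u\in U$ to the cluster of some $a$ with $u\in M_a$.

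By the choice of the numbers of slots, step (3) produces a $k$-cluster. The cluster of $z\in Z$ lies in $N_R(z)$, and the cluster of $x\in X$ lies in $N_{2R}(x)$. For $y\in Y$, let $c\in U$ be the vertex matched to its centre slot. All vertices of $S$ in this cluster lie in $N_R(c)$. For $v\in M_y$ there is a vertex $c'\in N_R(y)\cap U$ with $d(c',v)\le R$. Since $c,c',v\in U$, two applications of (1) give
$$d(c,v)\le d(c,c')+d(c',v)\le d(c,y)+d(y,c')+R\le3R.$$
So the maximum radius is at most $3R$.

To see that some choice admits a labelled matching, fix an optimal solution and a centre for each of its clusters. Let $Z$ be the set of centres in $S$, and let $Y$ contain one vertex of $S$ from every other cluster that meets $S$. Write $K_a$ for the optimal cluster containing $a$, and put $s_a=|K_a\cap S|$.

For $a\in A$ we then have $K_a\cap U\subseteq M_a$. Hence every $x$ added in step (1) satisfies $K_x\subseteq U$, and $K_x\subseteq M_x$ by (1). It follows that the clusters $K_a$ with $a\in A\cup X$ are distinct. Match the centre slot of $a$ to the centre of $K_a$ if $a\in A$, and to $a$ if $a\in X$. Match the ordinary slots of $a$ to further vertices of $K_a\cap U$, of which there are enough. With the sets $K_a\cap S'$ at the centre slots, this is a labelled matching.

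We now implement step (2). Let $m=|U\cup Z|$. If there are more than $m$ slots, no labelled matching exists. Otherwise add dummy slots, adjacent to all of $U\cup Z$ and with families $\{\emptyset\}$, until there are exactly $m$ slots. Introduce a variable $\tau$, and a variable $\xi_{e,F}$ for each edge $e$ and each $F\in\mathcal F_e$. For $W\subseteq S'$, let $E_W$ be the $m\times m$ matrix with entry
$$\sum_{F\in\mathcal F_e,\ F\subseteq W}\xi_{e,F}\,\tau^{|F|}$$
at the position of each edge $e$, and with zeros elsewhere. Let $\Phi$ be the coefficient of $\tau^{|S'|}$ in
$$\sum_{W\subseteq S'}(-1)^{|S'\setminus W|}\det E_W .$$

A perfect matching with chosen sets $F_e$ contributes the term $\pm\tau^{\sum_e|F_e|}\prod_e\xi_{e,F_e}$ to $\det E_W$ exactly if $W\supseteq\bigcup_eF_e$. This term cancels in the alternating sum unless $\bigcup_eF_e=S'$. In that case its degree in $\tau$ is $|S'|$ exactly if the sets are pairwise disjoint. Different choices give different monomials. So, over any field, $\Phi$ is non-zero if and only if a labelled matching exists.

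The degree of $\Phi$ is at most $m$. We substitute random values for the $\xi_{e,F}$ from a prime field of order between $2n$ and $4n$. One zeta transform per edge yields all matrices $E_W$, and each determinant is a polynomial in $\tau$ that can be computed in polynomial time. This tests for a labelled matching in time $\mathcal O^*(2^{|S'|})$, with one-sided error at most $1/2$.

To find a labelled matching, process the edges one at a time. Delete an edge if a solution remains without it. Otherwise halve its family repeatedly, always keeping a half which admits a solution, until one set is left. Every edge that is kept occurs in all remaining solutions, so the kept edges and sets form a labelled matching. This takes polynomially many tests. If each test is repeated $\mathcal O(\log n)$ times, all answers are correct with probability at least $1/2$. We verify the result before using it.

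Summing over all choices, with $t=|A|$, gives
$$\sum_{t=1}^s\binom st2^t\binom{s-1}{t-1}2^{s-t}\le2^s\sum_{t=0}^s\binom st^2\le8^s,$$
which yields:

▶ **Theorem 4.** *$(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has a randomised 3-approximation with running time $\mathcal O^*(8^{p_c})$.*

Table 1 compares our results with the earlier ones. Its last row is the subject of the next section.

| Objective | Parameter | Casel [8] | This paper |
|---|---|---|---|
| radius | $p$ | ratio 3 in $\mathcal O^*(2^p)$; ratio 2 in $\mathcal O^*(n^p)$ | ratio 2 in $\mathcal O^*(2^{\mathcal O(p)})$; randomised in $\mathcal O^*(12^p)$ |
| diameter | $p$ | ratio 2 in $\mathcal O^*(B_p)$ | ratio 2 in $\mathcal O^*(5.83^p)$ |
| radius | $p_c$ | ratio 3 in $\mathcal O^*(2^{p_c}B_{p_c})$ | ratio 3, randomised, in $\mathcal O^*(8^{p_c})$ |
| diameter | $p_c$ | ratio 2 in $\mathcal O^*(B_{p_c})$ | no constant ratio in $\mathcal O^*(2^{\mathcal O(p_c)})$, unless $\mathsf{FPT}=\mathsf W[1]$ |

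**Table 1** Ratios and running times. Entries refer to deterministic algorithms unless marked otherwise.

## 5 Lower Bounds

We show that Theorem 3 does not extend to parameter $p_c$, whatever constant ratio is allowed, unless $\mathsf{FPT}=\mathsf W[1]$. We reduce from CLIQUE, which is $\mathsf W[1]$-complete when parameterised by the size of the clique [9], and pass through a problem about permutations. Permutation problems were used for superexponential lower bounds by Lokshtanov, Marx and Saurabh [10]. Molter [11] reduces CLIQUE to such a problem to obtain running time bounds under $\mathsf{FPT}\ne\mathsf W[1]$. We follow this pattern with a type of constraint that a single vertex outside the vertex cover can express.

An instance of the *avoidance problem* consists of a set $I$ of $t\ge1$ rows, a set $\Gamma$ of $t$ columns, and a list of $m$ pairs $(A,B)$ with $A\subseteq I$ and $B\subseteq\Gamma$. A bijection $\pi\colon I\to\Gamma$ *avoids* $(A,B)$ if $\pi(A)\not\subseteq B$. The question is whether some bijection avoids all listed pairs.

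**From avoidance to clustering.** Fix an integer $r\ge1$ and put $k=m+2$. The vertices are the rows, the columns, one test vertex for each listed pair, and $tm$ filler vertices. The following pairs have distance $r+1$:

* any two distinct rows, and any two distinct columns;
* the test vertex of $(A,B)$ and any row outside $A$;
* the test vertex of $(A,B)$ and any column in $B$.

All other pairs of distinct vertices have distance 1. A pair at distance 1 is not a conflict, so $I\cup\Gamma$ covers all conflicts and $p_c\le2t$.

Suppose that $\pi$ avoids all pairs. For each row $i$, form a cluster from $i$, $\pi(i)$ and $m$ fillers. For each listed pair $(A,B)$ there is a row $i\in A$ with $\pi(i)\notin B$, and we add the test vertex to its cluster. This gives a $k$-cluster of maximum diameter 1.

Conversely, consider a $k$-cluster of maximum diameter at most $r$. There are $tk+m<(t+1)k$ vertices, so it has at most $t$ clusters. No cluster contains two rows or two columns. Hence there are exactly $t$ clusters, each with one row and one column, and this defines a bijection $\pi$. The test vertex of $(A,B)$ shares its cluster with a row in $A$ and a column outside $B$, so $\pi$ avoids $(A,B)$.

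An $r$-approximation for the maximum diameter therefore decides the avoidance problem.

**From CLIQUE to avoidance.** Let $G$ be a graph in which we seek a clique of size $h\ge2$. After adding isolated vertices, which at most doubles its order, we may assume that its vertex set is $\{0,1\}^b$ with $b\ge1$. Put $N=2^b$. For a string $x$, let $\operatorname{supp}(x)\subseteq\{1,\dots,b\}$ be the set of positions of its ones.

A *profile* assigns a non-negative integer $n_\sigma$ to each $\sigma\in\{0,1\}^h$ such that $\sum_\sigma n_\sigma=b$. For each profile we build one avoidance instance with $t=2b$. The rows are $I=\{1,2\}\times\{1,\dots,b\}$. The columns form two disjoint sets $\Gamma_1,\Gamma_2$, each of which has $n_\sigma$ columns with label $\sigma$ for every $\sigma$. Let $\Gamma_{\alpha,i}$ be the set of columns in $\Gamma_\alpha$ whose label has a one in position $i$, and let $w_i=|\Gamma_{1,i}|=|\Gamma_{2,i}|$. We list the following pairs.

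(a) $(\{(\alpha,l)\},\{\gamma\})$ for every row $(\alpha,l)$ and every column $\gamma\notin\Gamma_\alpha$.

(b) $(\{(1,l),(2,l)\},\{\gamma,\gamma'\})$ for every $l$ and all $\gamma\in\Gamma_1$, $\gamma'\in\Gamma_2$ with different labels.

(c) $\big((\{1\}\times\operatorname{supp}(x))\cup(\{2\}\times\operatorname{supp}(y)),\ \Gamma_{1,i}\cup\Gamma_{2,j}\big)$ for all $1\le i<j\le h$ and all strings $x,y\in\{0,1\}^b$ with $w_i$ and $w_j$ ones, respectively, which are equal or non-adjacent in $G$.

A bijection $\pi$ avoids the pairs in (a) and (b) exactly if, for each $l$, it maps $(1,l)$ into $\Gamma_1$ and $(2,l)$ into $\Gamma_2$, with a common label $\sigma_l$. For such a bijection, define $x_i\in\{0,1\}^b$ by letting its $l$th bit be the $i$th bit of $\sigma_l$. Then $x_i$ has $w_i$ ones.

This bijection fails to avoid the pair in (c) for $i,j,x,y$ exactly if $\operatorname{supp}(x)\subseteq\operatorname{supp}(x_i)$ and $\operatorname{supp}(y)\subseteq\operatorname{supp}(x_j)$. As the cardinalities agree, this means $x=x_i$ and $y=x_j$. So $\pi$ avoids all pairs in (c) if and only if $x_1,\dots,x_h$ are distinct and pairwise adjacent.

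Conversely, a clique $x_1,\dots,x_h$ determines labels $\sigma_1,\dots,\sigma_b$ by the same rule. For the profile which counts these labels, there is a bijection that maps each row $(\alpha,l)$ to a column of $\Gamma_\alpha$ with label $\sigma_l$, and it avoids all pairs. Thus $G$ has a clique of size $h$ if and only if some profile gives a positive instance.

The number of profiles is at most
$$(b+1)^{2^h}\le(2^h)!\,\mathrm e^{b+1}\le3\,(2^h)!\,N^2.$$
Each of the resulting clustering instances has size polynomial in $h$ and $N$, and satisfies $p_c\le4b$. For a constant $\beta\ge1$ we have $\beta^{p_c}\le N^{4\log_2\beta}$, where the exponent does not depend on $h$. An $r$-approximation with running time $\mathcal O^*(\beta^{p_c})$ would hence decide CLIQUE in time $g(h)N^{\mathcal O(1)}$ for a computable function $g$. This proves:

▶ **Theorem 5.** *Unless $\mathsf{FPT}=\mathsf W[1]$, $(\|\cdot\|_\infty,\mathrm{diam})$-$k$-CLUSTER, with $k$ part of the input, has no deterministic constant factor approximation with running time $\mathcal O^*(2^{\mathcal O(p_c)})$.*

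## 6 Conclusions

By Theorems 2 and 3, both objectives keep their metric ratio of 2 in deterministic polynomial time as long as there are only $\mathcal O(\log n)$ conflict vertices. Passing from $p$ to $p_c$ has a price for each objective. For radius the ratio rises to 3, unless $\mathsf{FPT}=\mathsf W[2]$ [8]. For diameter the running time becomes superexponential, unless $\mathsf{FPT}=\mathsf W[1]$.

We have not optimised the bases of the running times. The one in Theorem 2 is very large, and the bound in Theorem 1 also exceeds the $\mathcal O^*(2^p)$ which Casel obtains for ratio 3. It remains open whether ratio 2 is possible within that time, and whether Theorem 4 can be derandomised. Theorem 5 excludes single-exponential time, but it does not show that the Bell number is the right dependence on $p_c$. Its reduction also uses large values of $k$, so it leaves open whether a single-exponential algorithm exists for each fixed $k$.
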